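# On the Rank at Which Gradient Random Projection Escapes Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting gradients to low rank saves optimizer memory. Liu et al. (2025) proposed that it also protects training from spurious local minima, whether the projection comes from an SVD (GaLore) or is random (GaRare). We prove that random projection gives such protection, and we locate the rank at which it ends. We study binary classification with leaky ReLU networks of any fixed depth and a frozen output layer, using one sample and a fresh projection per step. At width $w$, with normalized steps of size $\eta$ and rank $r\le\eta\sqrt w/\mathrm{poly}(n)$, GaRare reaches zero hinge loss on $n$ separated inputs with arbitrary labels, with high probability and within $\mathrm{poly}(n)\sqrt w/\eta$ updates. This holds from every initialization of bounded spectral scale outside an explicit null set. The result extends to the logistic loss and, for one hidden layer, to plain SGD steps. Conversely, we construct a one-hidden-layer network with absolute-value activation that has a strict local minimum trapping full-rank SGD and GaLore forever. It traps GaRare for any polynomial number of steps once $r$ exceeds a large multiple of $\eta\sqrt w\log w$. The rank threshold for this class of problems is therefore $\eta\sqrt w$, up to a logarithm and factors depending on the data.

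## 1 Introduction

Optimizer states account for much of the memory used to train large language models. LoRA (Hu et al., 2022) reduces this cost by restricting the weight update to low rank. GaLore (Zhao et al., 2024) instead projects each gradient onto its leading singular vectors. GaRare (Liu et al., 2025) replaces these vectors by a Gaussian matrix that can be regenerated from a seed.

Compression is usually expected to make optimization harder. Liu et al. (2025) argued that gradient projection makes it easier. They state that GaLore and GaRare have no "projected" spurious local minima once the width satisfies $w\ge2r$, and they predict that bad minima return at larger ranks. Their criterion, however, concerns the existence of non-increasing paths and does not say where an algorithm goes. Its proof also has a gap (Section 3). This leaves their main question open: can a low-rank optimizer provably succeed where the full-rank optimizer is trapped, and at which ranks?

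We answer it by following the training trajectory. At a bad minimum, the per-sample gradients cancel on average but do not vanish. A random projection spreads each of them over all neurons. At low rank, the resulting noise separates the samples that keep producing gradients, and the gradient signal then fits them. The noise stops when the loss reaches zero.

Our contributions are as follows. All concern binary classification with a frozen output layer and single-sample steps, with GaRare redrawing its projection at each step. First, we prove that normalized GaRare trains leaky ReLU networks of any fixed depth to a global minimum in polynomially many updates, provided the inputs are separated and $r\le\eta\sqrt w/\mathrm{poly}(n)$. The initialization needs only a norm bound and a nondegeneracy condition, and an adversary may choose it together with the labels and the sample order. Second, we show that full-rank SGD and GaLore have no such guarantee at any large width. Finally, we show that the rank condition is sharp in $\eta$ and $w$ up to a logarithm. For a constant step size, the width that protects training thus scales as $r^2$, and the protection depends on the projection being random.

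## 2 Background

### 2.1 Neural Network

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. We assume they are *$\phi$-separated* for some $\phi\in(0,1]$: $|\langle x_i,x_k\rangle|\le1-\phi$ for $i\ne k$.

Fix $\alpha\in[-1,1)\setminus\{0\}$. Let $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=\alpha z$ for $z<0$, with $\sigma'(0)=1$. This includes every leaky ReLU and the absolute value. A network with $l$ hidden layers of even width $w$ computes

$$h^0=x,\quad z^1=W^1x+b,\quad z^j=W^jh^{j-1}\ (j\ge2),\quad h^j=\frac{\sigma(z^j)}{\sqrt w},\quad f(x)=\langle a,\sigma(z^l)\rangle. \tag{1}$$

All of $W^1,\dots,W^l$ are trained. The bias $b$, which may be zero, is frozen. So is the output vector $a\in\{\pm w^{-1/2}\}^w$, which has equally many entries of each sign.

For $B\ge1$, an initialization is *$B$-bounded* if $\|b\|$ and every spectral norm $\|W_0^j\|$ are at most $B\sqrt w$. It is *nondegenerate* if $l=1$, or if $W_0^2,\dots,W_0^l$ are invertible and $W_0^1x_i+b\ne0$ for all $i$. This excludes only a null set. Some exclusion is necessary, since all gradients of the zero deep network vanish.

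The loss on a sample is $\ell(yf(x))$. Here $\ell$ is either the hinge loss $\max\{0,1-m\}$, with $\ell'(1)=0$, or the logistic loss $\log(1+e^{-m})$.

### 2.2 GaLore and GaRare

Samples are visited one at a time, in an order that may depend on the past. A visit with $\ell'\ne0$ is an *update*. Let $Q_t\in(0,1]$ be the value of $|\ell'|$ at update $t$, and let $G$ be the gradient of that sample's loss with respect to a layer $W$.

Full-rank SGD subtracts $\eta G$ from $W$. GaLore subtracts $\eta PP^\top G$, where $P$ holds the top $r$ left singular vectors of the current or an earlier nonzero gradient. GaRare draws $R\in\mathbb R^{w\times r}$ with independent $\mathcal N(0,1/r)$ entries, afresh for each layer and update. We consider two forms:

$$\text{plain: } W\leftarrow W-\eta RR^\top G,\qquad \text{normalized: } W\leftarrow W-\eta\lambda\,R\,\frac{R^\top G}{\|R^\top G\|_F}. \tag{2}$$

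The variance $1/w$ used by Liu et al. (2025) only rescales $\eta$.

The default multiplier is $\lambda=Q_t$. More generally, for $\varepsilon\in(0,1]$, the multipliers $\lambda_t^j$ are *$\varepsilon$-admissible* if $\varepsilon Q_t\le\lambda_t^j\le Q_t$ and they are fixed before the projections of update $t$ are drawn. When $l=1$ they may also depend on $R^\top G$. This allows learning-rate schedules and per-layer rates.

## 3 Related Work

**Low-rank gradient projection.** Hao et al. (2024) related LoRA to random gradient compression. He et al. (2025) showed that gradient noise can make SVD projection fail and that random projection restores convergence to stationary points. Jin et al. (2026) survey such stationarity guarantees, and Li et al. (2026) optimize the distribution of the projection. These works treat the randomness of the projection as an estimation error to be controlled. Here it is the reason a global minimum is reached.

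**Theory of neural networks.** Polynomial-time guarantees for deep networks typically start from a Gaussian initialization (Allen-Zhu et al., 2019; Liu et al., 2022). Guarantees from arbitrary initialization are known for one hidden layer. Brutzkus et al. (2018) and Wang et al. (2019) assume linearly separable data, and Frei et al. (2021) compete with the best linear classifier. Mean-field Langevin dynamics (Mei et al., 2018; Chizat, 2022) uses injected noise to minimize a regularized objective, with general time bounds that are exponential in the inverse temperature. Zhou et al. (2019) show that injected noise escapes a spurious optimum of a two-layer convolutional model. Theorem 4.1 covers every fixed depth and arbitrary labels, with no injected noise.

Several of our tools come from this literature. The outline of the proof is Novikoff's (1962) perceptron argument, which Brutzkus et al. (2018) and Ji & Telgarsky (2020) adapted to networks. Testing gradients on the neurons near one sample's activation boundary goes back to Li & Liang (2018) and Allen-Zhu et al. (2019). Hiratani et al. (2022) studied weight diffusion in node perturbation, a related mechanism, as a cause of instability.

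**Theory of low-rank adaptation.** Jang et al. (2024) and Zhang et al. (2026) exclude spurious minima of LoRA at sufficiently *large* rank, under linearization or restricted curvature. The suggestion that *small* rank helps is due to Liu et al. (2025), who build on Lederer (2020). Their Lemma A.11 uses that an entrywise activation does not increase matrix rank. This fails in general: ReLU maps the rank-one matrix with rows $(1,-1)$ and $(-1,1)$ to the identity. We do not use their theorems.

## 4 Analysis

The analysis has two parts. The first proves global convergence below rank $\eta\sqrt w$. The second exhibits traps for full-rank training, GaLore, and random projections of larger rank. Proofs are in Appendix A.

### 4.1 Random Projection of Low Rank Reaches a Global Minimum

**Theorem 4.1.** *There is a constant $c=c(l,\alpha)$ with the following property. Put $K=(2n/\phi\varepsilon)^{c}$ and let $0<\eta\le1$. Run normalized GaRare with $\varepsilon$-admissible multipliers on network (1), for $\phi$-separated data, from any nondegenerate $B$-bounded initialization and in any sample order. Suppose that*

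$$r\le\frac{\eta\sqrt w}{K^2B},\qquad\text{and let}\qquad T=\Big\lceil\frac{KB\sqrt w}{\eta}\Big\rceil .$$

*With probability at least $1-e^{-\sqrt w}$, either the run makes fewer than $T$ updates or $\sum_{t\le T}Q_t<\varepsilon T$.*

The initialization is fixed, so it may itself be a spurious local minimum. For the hinge loss every update has $Q_t=1$, which rules out the second alternative.

**Corollary 4.2** (Global convergence). *Assume the conditions of Theorem 4.1.*

1. *For the hinge loss, with probability at least $1-e^{-\sqrt w}$, fewer than $T$ updates are ever made. If every sample is visited infinitely often, the final network has zero training loss. Under cyclic order this takes at most $T$ passes.*
2. *For the logistic loss with independent uniform sampling and $\varepsilon\le1/(4n)$, with probability at least $1-2e^{-\sqrt w}$, one of the first $T$ iterates has average training loss at most $4\varepsilon$.*

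For one hidden layer, normalization is unnecessary.

**Corollary 4.3** (Plain steps). *Let $l=1$ and $\varepsilon\le|\alpha|/4$. Theorem 4.1 and Corollary 4.2 hold for plain GaRare with learning rate $\eta/2$, with failure probability increased by $2Te^{-r/4}$.*

The proof splits the change in each weight matrix into Gaussian noise and accumulated gradient signal. The noise acts only along the features of samples that trigger updates, and an adversarial order can leave other samples without any. We show that, layer by layer, the noise separates the *frequently updated* samples, and that this suffices. If the gradients stayed large, the signal in the last hidden layer would then have to grow, while homogeneity of $\sigma$ forces it to remain small.

### 4.2 Full-Rank Training and High-Rank Projection Can Be Trapped

Without random projection, Theorem 4.1 fails on three points, for every activation in our class.

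**Proposition 4.4.** *Let $l=1$, $b=0$, $w\ge400$ and $\eta\le1$. There are three $\frac12$-separated samples in $\mathbb R^2$ and an open set of $2$-bounded initializations from which full-rank SGD and GaLore keep an average hinge loss of at least $1$ forever. This holds for every sample order, GaLore rank and schedule of SVD updates.*

Random projection also loses its advantage when the rank is too large.

**Theorem 4.5** (Sharpness). *Let $l=1$ and $\sigma(z)=|z|$. There are an absolute constant $c>0$ and a fixed set of 64 separated samples in $\mathbb R^4$ such that, for all large $w$ divisible by 4 and a suitable frozen bias, the hinge loss has a strict local minimum that misclassifies every sample. Start with each row of $W^1$ within distance $c$ of this minimum, which is a $1$-bounded initialization. Use cyclic order and $\eta\le1$.*

1. *Full-rank SGD, and GaLore with the SVD recomputed at each step, misclassify every sample forever.*
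2. *GaRare of rank $r\le w$, plain or normalized with $\lambda=1$, misclassifies every sample throughout the first $t$ steps with probability at least*
$$1-8wt\exp\Big(-\frac{c\,r}{\eta\sqrt w}\Big).$$

### 4.3 Discussion

Both theorems apply to the instance of Theorem 4.5. Table 1 compares the outcomes.

Table 1: Outcomes from the same initialization, for fixed $\eta$ and large $w$. The GaRare rows use normalized steps and hold with high probability.

| Method | Outcome |
|---|---|
| GaRare, $r\le c'\eta\sqrt w$ | zero loss in $O(\sqrt w/\eta)$ updates |
| GaRare, $r\ge C_N\,\eta\sqrt w\log w$ | trapped for $w^N$ steps |
| GaRare, $r=w/2$ | trapped for $e^{\Omega(\sqrt w/\eta)}$ steps |
| Full-rank SGD, GaLore | trapped forever |

The threshold has a simple interpretation. In one step the gradient moves a neuron by about $\eta/\sqrt w$, while the projection gives it noise of variance $\eta^2/r$. A restoring force of that size confines the neuron to a distance equal to the ratio $\eta\sqrt w/r$. The trap fails when this distance exceeds the scale of the weights.

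## 5 Conclusion

In the setting studied here, random gradient projection has a global convergence guarantee that full-rank SGD and SVD projection lack. It holds up to rank of order $\eta\sqrt w$ and can fail a logarithmic factor above it. This gives a precise form to the trade-off in rank anticipated by Liu et al. (2025).

**Limitations:** We do not treat ReLU ($\alpha=0$), trained output layers, minibatches, momentum, or projections reused across steps. The exponent $c(l,\alpha)$ from our proof grows exponentially with depth, and the required widths are far from practical. Sharpness is proved for one activation and one hidden layer. The result concerns training loss: the noise may grow larger than the initial weights, so pretrained features need not survive. We do not claim to explain the language-model experiments of Liu et al. (2025).

## A Details of the Proofs

### A.1 Proof of Theorem 4.1

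Constants, including those in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $l$ and $\alpha$. We write $\hat v=v/\|v\|$, and $s_{\min}$ for the smallest singular value.

Let $\omega=K^{-1/4}$. Every smallness requirement below has the form $\omega\le(\phi\varepsilon/2n)^{O(1)}$, so all of them hold once $c(l,\alpha)$ is large. Put $\nu=\eta/\sqrt r$ and $S=\nu\sqrt T$. The hypotheses give

$$T\ge\omega^{-4}\sqrt w,\qquad rT\le\omega^2w,\qquad 1\le B\sqrt w\le\omega\eta T,\qquad \eta T\le\omega S\sqrt w. \tag{3}$$

In particular $S\ge\omega^{-2}$. If the run makes fewer than $T$ updates there is nothing to prove. In that case we append dummy updates with $Q_t=\lambda_t^j=0$, only so that the events below are defined.

#### A.1.1 Signal and Noise

Update $t$ uses sample $i_t$ and turns $W_{t-1}$ into $W_t$. Let $\delta_t^j=\partial(yf)/\partial z^j$ and $p_t^j=\hat h^{j-1}$, evaluated on this sample at $W_{t-1}$. Note that $\delta_t^l=y\,a\odot\sigma'(z^l)$, so $|\alpha|\le\|\delta_t^l\|\le1$. Writing $R=\Gamma/\sqrt r$, the update of each layer is

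$$W_t=W_{t-1}+\nu\lambda_t v_tp_t^\top,\qquad v_t=\Gamma\Gamma^\top\hat\delta_t/\chi_t,\qquad \chi_t=\|\Gamma^\top\hat\delta_t\|.$$

Given the past and $i_t$, the variable $\chi_t$ has the $\chi$ distribution with $r$ degrees of freedom, and $(I-\hat\delta_t\hat\delta_t^\top)\Gamma$ is independent of $\Gamma^\top\hat\delta_t$. Hence $v_t$ is $\chi_t\hat\delta_t$ plus a standard Gaussian vector of $\hat\delta_t^\perp$. Adding and subtracting $\xi_t\hat\delta_t$, for an independent $\xi_t\sim\mathcal N(0,1)$, gives

$$v_t=u_t+(\chi_t-\xi_t)\hat\delta_t,$$

where $u_t\sim\mathcal N(0,I_w)$ conditionally on the past, $i_t$, $\chi_t$ and $\lambda_t$.

These quantities are almost surely well defined. Since $\alpha\ne0$, nondegeneracy implies that no $h^{j-1}$ or $\delta^j$ vanishes. For $l\ge2$ nondegeneracy persists: $v_t$ has a density, while $\det W_t^j$ and $W_t^1x_i+b$ are affine in $v_t$ and nonzero at $v_t=0$.

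Let $U^j\in\mathbb R^{w\times T}$ have columns $u_t^j$; its entries are independent standard Gaussians. Let $C_t^j$ have $T$ rows, with row $\tau$ equal to $\lambda_\tau^j(p_\tau^j)^\top/\sqrt T$ for $\tau\le t$ and zero otherwise. In each layer,

$$W_t=W_0+SUC_t+D_t-Z_t,\qquad D_t=\nu\sum_{\tau\le t}\lambda_\tau\chi_\tau\hat\delta_\tau p_\tau^\top,\qquad Z_t=\nu\sum_{\tau\le t}\lambda_\tau\xi_\tau\hat\delta_\tau p_\tau^\top. \tag{4}$$

We call $D_t$ the *signal*. Clearly $\|C_t\|\le1$ and $\|C_t-C_\tau\|\le\sqrt{|t-\tau|/T}$.

**Lemma A.1.** *Except with probability $O(e^{-\Omega(\omega^2T)})$, the following hold in every layer.*

- *(a) $\|U\|\le2\sqrt w$. For every Boolean combination of at most four half-spaces of $\mathbb R^T$, the fraction of rows of $U$ in it is within $O(\omega)$ of its Gaussian measure.*
- *(b) $\sum_t\chi_t^2\le2rT$ and $\sum_tQ_t\chi_t\ge\sqrt{r/2}\,\sum_tQ_t-\omega T$.*
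- *(c) $\|Z_t\|_F\le\omega\eta T$ for all $t\le T$.*

*Proof.* (a) The norm bound is standard, since $T\le\omega^2w$. The sets have VC dimension $O(T)$. For a class of VC dimension $V$, the expected uniform deviation over $w$ samples is $O(\sqrt{V/w})$ (Vershynin, 2018, Theorem 8.3.23), which here is $O(\omega)$. The bounded-differences inequality gives the tail.

(b) The first bound is a $\chi^2$ tail bound. For the second, $\mathbb E\chi_t\ge\sqrt{r/2}$, and the $Q_t(\chi_t-\mathbb E\chi_t)$ are $1$-subgaussian martingale differences.

(c) We use the method of Pinelis (1994). The Hessian of $X\mapsto\cosh(\theta\|X\|_F)$ is at most $\theta^2\cosh(\theta\|X\|_F)I$. Each increment of $Z_t/\nu$ is an independent standard Gaussian times a matrix of Frobenius norm at most $1$. By Itô's formula, $e^{-\theta^2t/2}\cosh(\theta\|Z_t\|_F/\nu)$ is therefore a supermartingale. This gives $\mathbb P(\max_t\|Z_t\|_F\ge\nu x)\le2e^{-x^2/2T}$. Take $x=\omega T$. ∎

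From now on assume (a)–(c). Since (a) is uniform, it applies to half-spaces that depend on the run.

For a set $I$ of times, define its *weight* $\pi(I)=\nu\sum_{t\in I}\lambda_t\chi_t$. By (b), Cauchy–Schwarz and $\lambda_t^2\le Q_t$,

$$\pi(I)\le\eta T\Big(\frac2T\sum_{t\in I}Q_t\Big)^{1/2},\qquad\text{and so}\qquad\|D_t\|_F\le2\eta T. \tag{5}$$

Thus $\|W_t-SUC_t\|\le3\eta T\le3\omega S\sqrt w$ in every layer.

Put $\bar U=U/\sqrt w$. For sample $i$ at $W_t$, define the rescaled features $g_t^j(i)=h^j/S^j$ and preactivations $\zeta_t^j(i)=z^j/(S^j\sqrt w)$, so that $g^j=\sigma(\zeta^j)$. Since $\sigma$ is $1$-Lipschitz, induction on $j$ gives

$$\|g_t^j(i)\|\lesssim1,\qquad \|\zeta_t^j(i)-\bar U^jC_t^jg_t^{j-1}(i)\|\lesssim\omega, \tag{6}$$

$$\|g_t^j(i)-g_\tau^j(i)\|\le\|\zeta_t^j(i)-\zeta_\tau^j(i)\|\lesssim\sqrt{|t-\tau|/T}+\omega. \tag{7}$$

**Lemma A.2** (Sign changes). *Let $m\le1$ and $e\ge\omega$. If $\|c\|\gtrsim m$ and $\|\zeta-\bar Uc\|\lesssim e$, then $\sigma'(\zeta_k)\ne\sigma'((Uc)_k)$ for at most a fraction $O(\sqrt{e/m})$ of the coordinates $k$.*

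*Proof.* At such a coordinate, $|(Uc)_k|\le\sqrt w\,|\zeta_k-(\bar Uc)_k|$. By (a), the left side is at most $\sqrt{em}$ for a fraction $O(\sqrt{e/m})$ of coordinates. By Markov's inequality, the right side exceeds $\sqrt{em}$ for a fraction $O(e/m)$. This proves the claim for $e\le m$, and it is trivial otherwise. ∎

#### A.1.2 Frequently Updated Samples Become Separated

Let $0<\rho\le\min\{\phi,\varepsilon,1/2\}$. Let $N_i(t,L)$ count the times $\tau\in(t-L,t]$ with $i_\tau=i$ and $Q_\tau\ge\rho$. Call $t$ *$\rho$-regular* if $t\ge\rho T$ and $N_{i_t}(t,L)\ge2\rho L$ for all integers $1\le L\le t$.

**Lemma A.3.** *The sum of $Q_t$ over the irregular times $t\le T$ is at most $4n\rho T$.*

*Proof.* Times with $t<\rho T$ or $Q_t<\rho$ contribute at most $2\rho T$. Fix $i$ and consider the remaining irregular times with $i_t=i$. Take the latest one, with a window $(t-L,t]$ for which $N_i(t,L)<2\rho L$. Repeat with the latest one before that window, and so on. The windows are disjoint and cover all these times, so there are at most $2\rho T$ of them. Sum over $i$. ∎

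**Lemma A.4** (Separation). *There is a constant $q\ge1$ such that the following holds if $\omega\le\rho^q$. Let $t\le T$, and let $P$ be a set of one or two samples, each used at some $\rho$-regular time in $[t-\rho^qT,\,t]$. Then*

$$s_{\min}\big([\,C_t^lg_t^{l-1}(i)\,]_{i\in P}\big)\ge\rho^q .$$

*Proof.* Regularity gives $t\ge\rho T$, and $N_i(t,L)\ge\rho L$ for $i\in P$ and $2\rho^qT\le L\le t$. Let $H^j=[g_t^j(i)]_{i\in P}$. Separation of the data gives $s_{\min}(H^0)\ge\sqrt\phi\ge\rho$. We propagate this bound in two steps, in which $m\le\rho$ is a fixed power of $\rho$ and $q$ is large relative to that power.

*Step 1: if $s_{\min}(H^{j-1})\ge m$, then $s_{\min}(C_t^jH^{j-1})\gtrsim m^7$.* Let $g=H^{j-1}\beta$ with $\|\beta\|=1$. Since $\|(H^{j-1})^\top g\|\ge m^2$, some $i\in P$ has $|\langle g_t^{j-1}(i),g\rangle|\ge m^2/\sqrt2$. Take $L=\lceil c_0m^4T\rceil$ with $c_0$ a small constant; then $2\rho^qT\le L\le t$. By (6) and (7), every $\tau\in(t-L,t]$ with $i_\tau=i$ has $|\langle p_\tau^j,g\rangle|\gtrsim m^2$. At least $\rho L$ of these times have $\lambda_\tau^j\ge\varepsilon\rho\ge\rho^2$. Hence

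$$\|C_t^jg\|^2\gtrsim\frac{\rho L}{T}\,\rho^4m^4\gtrsim m^{13}.$$

*Step 2: if $s_{\min}(C_t^jH^{j-1})\ge m$, then $s_{\min}(H^j)\gtrsim m^3$.* Let $c_i$ be the columns of $C_t^jH^{j-1}$. They have norm $O(1)$, so if there are two, their angle $\vartheta$ satisfies $\sin\vartheta\gtrsim m$. The cone $\{u:\langle u,c_i\rangle\ge0\text{ for }i\in P\}$ has Gaussian measure $1/2$ or $(\pi-\vartheta)/2\pi$, which is $\gtrsim m$.

Let $c=\sum_i\beta_ic_i$ with $\|\beta\|=1$, so $\|c\|\ge m$. The slab $|\langle u,c\rangle|\le c_0m^2$ has measure at most $c_0m$. For small $c_0$, (a) shows that a fraction $\gtrsim m$ of the rows of $U^j$ lie in the cone and outside the slab. On these rows $\sum_i\beta_i\sigma(\langle u,c_i\rangle)=\langle u,c\rangle$. Thus $\|\sum_i\beta_i\sigma(\bar U^jc_i)\|^2\gtrsim m^5$, and (6) proves the step.

Apply the two steps alternately, $2l-1$ times in all. Since $\rho\le1/2$, constant factors can be absorbed into powers of $\rho$. Only finitely many powers occur, so one large $q$ meets every requirement. ∎

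#### A.1.3 The Signal Stays Small

We now work in layer $l$ and omit its superscript, writing $g$ for $g^{l-1}$. In this subsection $\rho=\omega^{1/(8q)}$ and $m=\rho^q=\omega^{1/8}$. At a regular time $t$, Lemma A.4 with (6) and (7) gives

$$\|g_{t-1}(i_t)\|\gtrsim m,\qquad\|C_{t-1}p_t\|\gtrsim m. \tag{8}$$

We first show that the noise alone contributes little to the output, although $C_t$ depends on $U$.

**Lemma A.5.** *Except with additional probability $e^{-\omega^2T/2}$, for all $t\le T$ and all unit vectors $p$,*

$$|\langle a,\sigma(UC_tp)\rangle|\lesssim n\rho^{1/4}\sqrt T.$$

*Proof.* Give time $\tau$ the type $(i_\tau,\lfloor\lambda_\tau/\sqrt\rho\rfloor)$. There are $M\le2n/\sqrt\rho$ possible types. Form $V\in\mathbb R^{w\times MT}$ with one block of $T$ columns per type. Place $u_\tau$ in the first free column of its block, and fill the unused columns with independent standard Gaussian vectors. Each position is chosen before $u_\tau$ is revealed, so $V$ has independent standard Gaussian entries. We have $UC_tp=Vc$, where $c$ has entry $\lambda_\tau\langle p_\tau,p\rangle/\sqrt T$ at the position of each $\tau\le t$ and zeros elsewhere.

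Cut $[1,t]$ into at most $\lceil1/\omega\rceil$ windows of at most $\lceil\omega T\rceil$ times. The times of one type in one window form a *cell* and occupy consecutive positions. By (7) and (8), two regular times in a cell satisfy $\|p_\tau-p_{\tau'}\|\lesssim\sqrt\omega/m\le\sqrt\rho$. Their entries in $c$ therefore differ by $O(\sqrt{\rho/T})$.

Define $c'$ on each cell to be the entry of one of its regular times, or zero if there is none. Set $c'=0$ elsewhere. At an irregular time, $c$ and $c'$ differ by at most $(2\lambda_\tau+\sqrt\rho)/\sqrt T$. Lemma A.3 now gives $\|c-c'\|\le C_0\sqrt{n\rho}$ for a constant $C_0$.

So $c$ lies in the following deterministic set $\mathcal K$: the points of the unit ball within $C_0\sqrt{n\rho}$ of some $c'$ that has $\|c'\|_\infty\le T^{-1/2}$ and at most $3/\omega$ constant pieces in each block. Let $\gamma$ be a standard Gaussian vector. By Doob's inequality, its largest absolute sum over an interval of a given block has expectation $O(\sqrt T)$. Hence, using $\sqrt T\ge\omega^{-2}$,

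$$\mathbb E\sup_{c\in\mathcal K}|\langle\gamma,c\rangle|\lesssim\sqrt{n\rho}\sqrt{MT}+M/\omega\lesssim n\rho^{1/4}\sqrt T.$$

Pair the rows of $V$ with $a_k>0$ with those with $a_k<0$. Then $\langle a,\sigma(Vc)\rangle$ is $w^{-1/2}$ times a sum of $w/2$ independent symmetric processes $\sigma(\langle V_k,c\rangle)-\sigma(\langle V_{k'},c\rangle)$. Insert random signs and split the two terms. By the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), removing a $1$-Lipschitz function vanishing at $0$ costs a factor of at most $2$ in the expected supremum. Therefore

$$\mathbb E\sup_{c\in\mathcal K}|\langle a,\sigma(Vc)\rangle|\lesssim\mathbb E\sup_{c\in\mathcal K}|\langle\gamma,c\rangle|.$$

The supremum on the left is $1$-Lipschitz in $V$. It exceeds its mean by $\omega\sqrt T$ with probability at most $e^{-\omega^2T/2}$. ∎

**Proposition A.6.** *On the events above, $\max_{t\le T}\|D_t\|_F^2\lesssim n\,\omega^{1/(32q)}(\eta T)^2$.*

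*Proof.* Let $t$ be regular and $c=C_{t-1}p_t$. The input $h^{l-1}$ at this update has norm at least $1$. This is clear for $l=1$, and follows from (8) and $S\ge\omega^{-2}$ otherwise. By (4), the vector $z=z^l/\|h^{l-1}\|$ satisfies

$$z=SUc+D_{t-1}p_t+e,\qquad\|e\|\le3\omega\eta T,$$

where $e$ collects $W_0$, $Z_{t-1}$ and, if $l=1$, the bias.

Homogeneity gives $\langle\delta_t,z^l\rangle=yf$. Both losses satisfy $s\,|\ell'(s)|\le1$ for all $s$, so $\lambda_t\langle\delta_t,z\rangle\le1$.

Next, $\langle\delta_t,SUc\rangle$ and $yS\langle a,\sigma(Uc)\rangle$ differ only through coordinates with $\sigma'(z_k)\ne\sigma'((Uc)_k)$. On these, $|S(Uc)_k|\le|z_k-S(Uc)_k|$. Since $\|z-SUc\|\le3\eta T\le3\omega S\sqrt w$, Lemma A.2 and (8) bound their fraction by $O(\sqrt{\omega/m})$. By Cauchy–Schwarz, the difference is $O((\omega/m)^{1/4}\eta T)=O(\rho\eta T)$. Combining this with Lemma A.5 and $S\sqrt T\le\eta T$ yields the one-sided bound

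$$\lambda_t\langle\hat\delta_t,D_{t-1}p_t\rangle\le O(n\rho^{1/4})\,\eta T.$$

Now sum the identity

$$\|D_t\|_F^2-\|D_{t-1}\|_F^2=2\nu\chi_t\lambda_t\langle\hat\delta_t,D_{t-1}p_t\rangle+\nu^2\lambda_t^2\chi_t^2.$$

Since $\nu\sum_t\chi_t\le2\eta T$, the cross terms at regular times contribute at most $O(n\rho^{1/4})(\eta T)^2$. By (5) and Lemma A.3, those at irregular times contribute $O(\sqrt{n\rho})(\eta T)^2$. The last terms sum to at most $2\eta^2T\le\omega(\eta T)^2$. ∎

#### A.1.4 Large Gradients Force the Signal to Grow

**Proposition A.7.** *If $\sum_{t\le T}Q_t\ge\varepsilon T$, then $\max_{t\le T}\|D_t\|_F\ge(\phi\varepsilon/2n)^{O(1)}\eta T$, with an exponent independent of $\omega$.*

*Proof.* For a large constant $C_1$, set

$$A=C_1n,\qquad\rho=\frac{\phi\varepsilon^4}{128nA^2},\qquad m=\rho^q,\qquad\theta=\frac mA,\qquad\kappa=\Big(\frac{\theta\sqrt m}{A}\Big)^4.$$

Regularity now refers to this $\rho$. We take $\omega\le\kappa$.

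*Step 1: choosing an interval.* By (b), the total weight $\Pi=\pi([1,T])$ is at least $\varepsilon^2\eta T/2$. By (5) and Lemma A.3, the irregular times have weight at most $\eta T\sqrt{8n\rho}\le\Pi/(2A)$. Cut $[1,T]$ into at most $2/\kappa$ intervals of at most $\lceil\kappa T\rceil$ times. By averaging, some interval $I=(t_0,t_1]$, with irregular part $I_{\rm irr}$, has $\pi(I)-A\pi(I_{\rm irr})\ge\kappa\Pi/4$. Hence

$$\pi(I)\ge\kappa\Pi/4,\qquad\pi(I_{\rm irr})\le\pi(I)/A.$$

Choose a sample $*$ whose regular times in $I$ have weight at least $\pi(I)/(2n)$.

Put $c_i=C_{t_1}g_{t_1}(i)$. For every sample $i$ with a regular time in $I$, Lemma A.4 gives $m\le\|c_i\|\lesssim1$. If also $i\ne*$, the angle $\vartheta_i$ between $c_i$ and $c_*$ has $\sin\vartheta_i\gtrsim m$.

*Step 2: a test matrix.* Let

$$\psi(u)=\operatorname{sign}\langle u,\hat c_*\rangle\cdot\mathbf 1\{|\langle u,\hat c_*\rangle|\le\theta\},$$

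and let $\Psi\in\mathbb R^w$ list its values on the rows of $U$. Put $p_*=\hat g_{t_1}(*)$ and $X=y_*(a\odot\Psi)p_*^\top$, so $\|X\|_F\le1$. For $t\in I$,

$$\langle\hat\delta_tp_t^\top,X\rangle=\frac{y_{i_t}y_*\langle p_t,p_*\rangle}{\|\delta_t\|}\,Y_t,\qquad Y_t=\frac1w\sum_k\sigma'\big(\zeta_{t-1}(i_t)_k\big)\Psi_k.$$

By (a), $\Psi$ is supported on a fraction $O(\theta)$ of the coordinates. So $|Y_t|\lesssim\theta$ at every time, regular or not.

At a regular time with $i_t=i$, (6) and (7) give $\|\zeta_{t-1}(i)-\bar Uc_i\|\lesssim\sqrt\kappa$. Since $\kappa^{1/4}/\sqrt m=\theta/A$, Lemma A.2 and (a) give

$$Y_t=\mathbb E_u\big[\sigma'(\langle u,c_i\rangle)\psi(u)\big]+O(\theta/A),\qquad u\sim\mathcal N(0,I_T).$$

If $i=*$, the expectation is $(1-\alpha)\,\mathbb P(0<\mathcal N(0,1)\le\theta)\gtrsim\theta$. Moreover $\langle p_t,p_*\rangle\ge1/2$, because $\|p_t-p_*\|\lesssim\sqrt\kappa/m$.

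If $i\ne*$, write $\langle u,\hat c_i\rangle=\gamma_1\cos\vartheta_i+\gamma_2\sin\vartheta_i$, where $\gamma_1=\langle u,\hat c_*\rangle$ and $\gamma_2$ are independent standard Gaussians. When $|\gamma_2|\sin\vartheta_i>\theta$, the factor $\sigma'$ is constant for $\gamma_1\in[-\theta,\theta]$, and the average over $\gamma_1$ vanishes because $\psi$ is odd. The expectation is therefore $O(\theta^2/m)=O(\theta/A)$.

*Step 3: summing.* The regular times of sample $*$ contribute $\gtrsim\pi(I)\theta/n$ to $\langle D_{t_1}-D_{t_0},X\rangle$. The other regular times and the irregular times each contribute $O(\pi(I)\theta/A)$ in absolute value. For $C_1$ large,

$$\|D_{t_1}-D_{t_0}\|_F\ge\langle D_{t_1}-D_{t_0},X\rangle\gtrsim\frac{\theta}{n}\,\pi(I)\gtrsim\frac{\theta\kappa\varepsilon^2}{n}\,\eta T.\qquad∎$$

Propositions A.6 and A.7 contradict each other when $\omega$ is a sufficiently large fixed power of $\phi\varepsilon/2n$. So $\sum_{t\le T}Q_t<\varepsilon T$ on the events of Lemmas A.1 and A.5. These fail with probability $O(e^{-\Omega(\omega^2T)})\le e^{-\sqrt w}$, by (3). This proves Theorem 4.1. ∎

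### A.2 Proofs of the Corollaries

**Corollary 4.2.** For the hinge loss $Q_t=1$, so there are fewer than $T$ updates. Every sample visited after the last update has margin at least $1$. Under cyclic order, every pass contains an update until the loss is zero.

For the logistic loss every visit is an update. Let $\bar Q_t$ be the average of $|\ell'|$ over the data at $W_{t-1}$. By Azuma's inequality, $\sum_{t\le T}(\bar Q_t-Q_t)\le\varepsilon T$ except with probability $e^{-\varepsilon^2T/2}\le e^{-\sqrt w}$. So some $\bar Q_t$ is at most $2\varepsilon$. At that iterate each sample has $|\ell'|\le2n\varepsilon\le1/2$, and hence $\ell=-\log(1-|\ell'|)\le2|\ell'|$. ∎

**Corollary 4.3.** The plain step with rate $\eta/2$ is the normalized step with $\lambda_t=Q_t\|\delta_t\|\chi_t/(2\sqrt r)$. This lies in $[|\alpha|Q_t/4,\,Q_t]$ whenever $\chi_t/\sqrt r\in[1/2,2]$, which fails with probability at most $2e^{-r/4}$. Clipping $\lambda_t$ to that interval gives an admissible rule. It agrees with plain GaRare for the first $T$ updates except with probability $2Te^{-r/4}$. ∎

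### A.3 Proofs of Section 4.2

#### A.3.1 Proof of Proposition 4.4

Take $x_{1,2}=(1/2,\pm\sqrt3/2)$ with label $+1$, and $x_3=(1,0)$ with label $-1$. The vectors $y_ix_i$ sum to zero and have pairwise inner products $-1/2$. Start every row of $W$ within $1/20$ of $(1,0)$. Put $\beta_t=W_t^\top a$. Since $a$ sums to zero, $\|\beta_0\|\le\sqrt w/20$.

While all preactivations are positive, $f(x)=\langle\beta_t,x\rangle$ and every nonzero gradient is $-y\,ax^\top$. Every GaLore subspace then contains $a$, so GaLore coincides with SGD. Moreover $W_t=W_0+a(\beta_t-\beta_0)^\top$.

An update adds $\eta$ to one margin $y_i\langle\beta_t,x_i\rangle$ that was below $1$, and lowers the other two. The largest margin thus never exceeds $\max\{\|\beta_0\|,2\}$. It is always at least $\|\beta_t\|/2$. So each row moves by at most $(3\|\beta_0\|+4)/\sqrt w\le0.35$, and by induction all preactivations stay at least $0.1$. The three margins always sum to zero, so the average hinge loss is at least $1$. ∎

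#### A.3.2 Proof of Theorem 4.5

**Step 1: the network and the data.** Split the neurons into four equal groups with output signs $s=(1,1,-1,-1)$. Give group $k$ the $k$-th coordinate vector as its weights, and bias $-1/4$. Then

$$f=\frac{\sqrt w}4F,\qquad F(x)=\sum_{k=1}^4s_k\,|x^{(k)}-1/4|.$$

Let $o=(1,1,1,1)/4$. For $v\ne0$, let $X(v)$ be the point where the ray from $o$ in direction $v$ meets the unit sphere. The map $X$ is continuous, and $F(X(v))$ has the sign of $\sum_ks_k|v^{(k)}|$.

For each $k$, let $k'$ be the other index with the same sign. Take the four directions with $v^{(k)}=0$ whose other coordinates, listing $k'$ first, are

$$(2,1,1),\quad(2,-1,-1),\quad(-2,1,-1),\quad(-2,-1,1).$$

Call their images under $X$ the *anchors* of group $k$. The directions span a three-dimensional space and sum to zero, so any positive multiples of them are affinely independent. The anchors lie in the hyperplane $x^{(k)}=1/4$, which misses the origin, and hence form a basis of $\mathbb R^4$. At each anchor $F=0$.

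Within a small distance $\gamma$ of each anchor of group $k$, choose four samples:

- two with $x^{(k)}=1/4$ and $s_kF>0$, labeled $-s_k$;
- one with $x^{(k)}>1/4$ and one with $x^{(k)}<1/4$, both with $s_kF<0$, labeled $s_k$.

The first kind is obtained by slightly increasing $|v^{(k')}|$. The second is obtained by slightly decreasing it and perturbing $v^{(k)}$ by a smaller amount. We can choose the 64 samples pairwise non-parallel. Each has $y_iF(x_i)<0$.

**Step 2: the minimum is strict.** Displace one row of group $k$ by $e$. With $z_i=x_i^{(k)}-1/4$, the margin of sample $i$ changes by $\Phi_i(e)/\sqrt w$, where

$$\Phi_i(e)=s_ky_i\big(|z_i+\langle e,x_i\rangle|-|z_i|\big).$$

Suppose $e$ is too small to change the sign of any nonzero $z_i$. The four samples near an anchor $\bar x$ of group $k$ contribute at most $-2|\langle e,\bar x\rangle|+4\gamma\|e\|$ to $\sum_i\Phi_i(e)$. The four samples near any other anchor share the sign of $z_i$ and have labels summing to zero, so they contribute at most $4\gamma\|e\|$.

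The anchors of each group form a basis. Fixing $\gamma$ small therefore gives constants $c_0,\epsilon_0\in(0,1)$ with

$$\frac1{64}\sum_i\Phi_i(e)\le-c_0\|e\|\qquad\text{for }\|e\|\le\epsilon_0. \tag{9}$$

Shrink $\epsilon_0$ below $\min_i|F(x_i)|/4$. While all displacements are at most $\epsilon_0$, every sample is misclassified and every visit is an update. The hinge loss is then affine in the margins, so (9) shows that the point is a strict local minimum.

**Step 3: confinement.** Here $\|\delta_t\|=1$. An update on sample $i$ changes the displacement of a row by

$$e\leftarrow e+\mu\,d_i(e)+\nu\,\xi\,x_i,\qquad d_i(e)=s_ky_i\,\sigma'(z_i+\langle e,x_i\rangle)\,x_i,$$

where $\nu=\eta/\sqrt r$, the constant $\mu$ lies in $[\eta/\sqrt{2w},\,\eta/\sqrt w]$, and $\xi$ is a martingale difference. For full-rank SGD, $\xi=0$. The same holds for GaLore, because the gradient has rank one. For $\|e\|\le\epsilon_0$ we have $\langle d_i(e),e\rangle=\Phi_i(e)$, and $\Phi_i$ is $1$-Lipschitz.

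Let $h_0=c_0\epsilon_0/22$. For large $w$, choose a multiple $L$ of $64$ with $h=\mu L\in[h_0,2h_0]$, and divide time into blocks of $L$ steps. Suppose that within every block, all partial sums of each row's noise terms $\nu\xi x_i$ have norm at most $c_0h/2$.

A row that starts a block at $e^\circ$ then stays within $2h$ of $e^\circ$ during the block. Let $\tilde e$ be its displacement minus the noise accumulated in the block. At each step, $\langle\tilde e,d_i(e)\rangle\le\Phi_i(e^\circ)+3h$. By (9), at the end of the block

$$\|\tilde e\|^2\le\|e^\circ\|^2-2c_0h\|e^\circ\|+7h^2.$$

If $\|e^\circ\|\ge7h/c_0$, this gives $\|\tilde e\|\le\|e^\circ\|-c_0h/2$, so the block ends with $\|e\|\le\|e^\circ\|$. Otherwise it ends with $\|e\|\le9h/c_0$. By induction, rows that start within $h_0$ of the minimum always remain within $11h/c_0\le\epsilon_0$. This proves part 1.

**Step 4: the probability of small noise.** For normalized GaRare, $\xi$ is a centered coordinate of $v_t$ and is $1$-subgaussian. For plain GaRare, it is $r^{-1/2}$ times a centered sum of $r$ independent products of two standard Gaussians. In both cases, conditionally on the past, $\mathbb Ee^{\theta\xi}\le e^{C\theta^2}$ for $|\theta|\le1/C$, with $C$ absolute.

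Put $x=c_0h/(4\nu)$. By the maximal Bernstein inequality, a given coordinate of the partial sums of $\xi x_i$ exceeds $x$ in absolute value during a block with probability at most $2\exp(-\Omega(\min\{x^2/L,x\}))$. Since $x/L\lesssim\mu/\nu\le\sqrt{r/w}\le1$, the exponent is of order

$$\frac{x^2}{L}\asymp\frac{\mu}{\nu^2}\asymp\frac{r}{\eta\sqrt w}.$$

A union bound over four coordinates, $w$ rows and at most $t$ blocks proves part 2. ∎
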